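# Sparse and Stable Diagonal Pivoting for the Extended Matrix of a Penalty Function

Claude

*Autonomous unpublished manuscript*

**Abstract:**

A trust region step for a quadratic penalty function can be computed from $LDL^T$ factorizations, with pivots of order 1 and 2, of an indefinite extended matrix. We ask how far, in the graph of the matrix, the pivots must stray from a prescribed sparse ordering if element growth is to be controlled. A distance $O(\log(N/\varepsilon))$ per level of the ordering suffices for every symmetric matrix of order $N$, provided its diagonal may be changed by $\varepsilon$ times its norm. The growth bound is within a polynomial factor of the bound for complete pivoting, and the storage can be fixed before the entries are known. For band matrices and for grids in two and three dimensions, storage and work exceed the usual Cholesky bounds by factors polynomial in $\log(N/\varepsilon)$. We also find the exact trade-off for fixed $r$ and $N\ge3r+3$: eliminating a given set of indices, with pivots within distance $r$ of it and growth $\Gamma\to\infty$, takes a perturbation of order $\Gamma^{-(2r+1)}$ in the worst case. All statements refer to exact arithmetic.

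## I. Introduction.

The "extended matrix" of a quadratic penalty function is

$$X=\begin{pmatrix}B+\alpha I&A\\A^T&-\mu I\end{pmatrix}\tag{1.1}$$

where $B\in R^{n\times n}$ is symmetric, $A\in R^{n\times t}$, and $\mu>0$. Its order is $N=n+t$. Coleman and Hempel [1987], following Gould [1986], use it in place of $B+\alpha I+\mu^{-1}AA^T$. For each trial value of $\alpha$ they obtain a step and an inertia from the factorization of Bunch and Kaufman [1977]. They leave open whether that factorization can be kept both sparse and stable.

Write $\|\cdot\|_M$ for the largest magnitude of an entry. We consider factorizations

$$\Pi(X+E)\Pi^T=LDL^T\tag{1.2}$$

where $\Pi$ is a permutation, $E$ is symmetric, $D$ is block diagonal with blocks of order 1 or 2, and $L$ is lower triangular with matching identity blocks on its diagonal. Rows and columns of the factors keep the labels they had in $X$. We call (1.2) a *$(\Gamma,\varepsilon)$-factorization* if

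$$\big\||L||D||L^T|\big\|_M\le\Gamma\|X\|_\infty\quad\text{and}\quad\|E\|_M\le\varepsilon\|X\|_\infty.\tag{1.3}$$

The first quantity governs the rounding error bounds for diagonal pivoting (Higham [1997]), and it is our measure of stability. For the Bunch-Kaufman strategy the bound on $\Gamma$ is $36N(2.57)^{N-1}$.

Let $G$ be a graph containing the off-diagonal nonzeros of $X$, and let $G^R$ join the indices at distance at most $R$ in $G$. For unsymmetric elimination with partial pivoting, George and Ng [1985] showed that the factors fit into the Cholesky storage for $X^TX$, whose graph lies in $G^2$. Brainman and Toledo [2002] exploit this by dissecting with wide separators.

We know of no comparable theorem for (1.2). Threshold methods (Duff and Reid [1983]; Ashcraft, Grimes and Lewis [1998]) postpone unacceptable pivots, so their fill depends on the entries. Static pivoting (Schenk and Gärtner [2006]; Duff and Pralet [2007]) fixes the fill, but alters small pivots by amounts typically near the square root of the unit roundoff. Other results need special structure, such as few negative eigenvalues (Jones and Patrick [1993]), a gradient matrix $A$ (de Niet and Wubs [2009]), or block triangular constraints (Parker, Garcia and Bent [2026]). The band methods of Irony and Toledo [2006] and Kaufman [2007], and the inertia method of Druinsky, Carlebach and Toledo [2018], give up the form (1.2).

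Our question is how far from a prescribed ordering the pivots need to go, with distance measured in $G$. We show that a logarithmic distance per level suffices for every symmetric $X$, with a small diagonal $E$. For instance, a matrix of half-bandwidth $b$ has a $(\Gamma,\varepsilon)$-factorization with $O(Nb\log(b/\varepsilon))$ nonzeros and with $\Gamma$ independent of $N$. We also show that no fixed power of $G$ can play the role that $G^2$ plays for partial pivoting.

The idea is to magnify, gradually, the rows and columns that are due to be eliminated, and to pivot whenever the magnified matrix becomes large. Each magnification draws in at most one new layer of the graph. Rows that survive many magnifications are so small that a tiny change of the diagonal disposes of them.

Section 2 analyzes a single round of pivoting. Section 3 assembles the rounds into an algorithm, and Section 4 proves the sharp trade-off. One longer proof is placed in Appendix A.

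## II. Structure of one round.

We need two known tools. The first is complete diagonal pivoting.

**Lemma(2.1):** The Bunch-Parlett method factors a symmetric matrix $Y$ of order $m$ in $O(m^3)$ operations, with $\|L\|_M\le2.79$ and $\|D\|_M\le\rho(m)\|Y\|_M$, where $\rho(m)=m^{O(\log m)}$. Every pivot row contains an entry at least $0.64$ times as large as the largest entry of the current reduced matrix.

Proof: See Bunch and Parlett [1971] and Bunch [1971].

We take $\rho$ to be nondecreasing, with $\rho(m)\ge m$. The second tool is due to Mehrmann and Poloni [2012]. We repeat the argument to fix the constants.

**Lemma(2.2):** Let $Y$ be symmetric of order $m$, with $\|Y\|_M\le\beta$ and $\beta\ge2$. In $O(m^3\log(m\beta))$ operations one can find an index set $P$, possibly empty, such that $Y_{PP}$ is nonsingular and every entry of

$$Y^P=\begin{pmatrix}-Y_{PP}^{-1}&Y_{PP}^{-1}Y_{PQ}\\Y_{QP}Y_{PP}^{-1}&Y_{QQ}-Y_{QP}Y_{PP}^{-1}Y_{PQ}\end{pmatrix}\tag{2.3}$$

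is at most $\sqrt6$ in magnitude. Here $Q$ is the complement of $P$.

Proof: Let $v(P)=|\det Y_{PP}|$, with $v(\emptyset)=1$. Up to signs of rows, (2.3) is a principal pivot transform. By Tucker's identity (see Tsatsomeros [2000]), its principal minor on a set $J$ has magnitude $v(P\triangle J)/v(P)$.

Start with $P=\emptyset$. While this ratio exceeds 2 for some $J$ with $|J|\le2$, replace $P$ by $P\triangle J$. The search and the update of (2.3) cost $O(m^2)$. Each replacement at least doubles $v(P)$, and Hadamard's inequality gives $v(P)\le(\sqrt m\,\beta)^m$. On termination the diagonal entries are at most 2 in magnitude, so the square of any other entry is at most $2\cdot2+2$. ∎

Now let the indices of a symmetric matrix $Y$ be divided into *candidates* $C$ and *outsiders* $O$, with $Y_{CC}$ block diagonal. In a *round* we apply lemma(2.2) to each block and let $P$ be the union of the sets found. We then eliminate $P$ from $Y$, using the pivots that the Bunch-Parlett method selects for each block of $Y_{PP}$. The essential point is that the bound in part (i) below does not depend on $\beta$.

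**Lemma(2.4):** Suppose that $\|Y\|_M\le\beta$, that the blocks of $Y_{CC}$ have order at most $f$, and that each outsider's row has absolute sum at most 1. Then

(i) the reduced matrix after the round has entries at most $\sqrt6$ in magnitude;

(ii) the multipliers are at most $7f$, and the entries of the pivots at most $\rho(f)\beta$, in magnitude.

Proof: For every $k\notin P$ we have

$$\|Y_{PP}^{-1}Y_{Pk}\|_M\le\sqrt6.\tag{2.5}$$

For a candidate this is part of lemma(2.2). For an outsider it follows from $\|Y_{PP}^{-1}\|_M\le\sqrt6$ and the bound on the row sum.

Lemma(2.2) bounds the reduced entries between two candidates. If $i\in O$, the reduced entry $(i,k)$ has magnitude at most $|Y_{ik}|+\sqrt6\sum_{p\in P}|Y_{ip}|\le\sqrt6$. This proves (i).

Write $Y_{PP}=L_PD_PL_P^T$ in pivot order. Lemma(2.1) bounds $L_P$ and $D_P$. The multipliers in a row $k\notin P$ are $Y_{kP}Y_{PP}^{-1}L_P$. A column of $L_P$ has at most $f$ nonzeros, so (2.5) bounds them by $2.79\sqrt6f<7f$. ∎

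The last lemma of this section removes the indices that the rounds leave behind.

**Lemma(2.6):** Let $Y$ be symmetric of order at most $f$, with $\|Y\|_M\le\sqrt6$. Add $12f$ to the diagonal entries in a set $U$, and eliminate $U$ with pivots of order 1. Then the pivots lie in $[8f,16f]$, the multipliers are at most 1 in magnitude, and the final reduced matrix has entries at most 4 in magnitude.

Proof: For $J\subseteq U$, the eigenvalues of $Y_{JJ}+12fI$ are at least $12f-\sqrt6f\ge9f$. Each column $Y_{Jk}$ has Euclidean norm at most $\sqrt{6f}$. Eliminating $J$ therefore changes any remaining entry by at most $6f/(9f)=2/3$. All three assertions follow. ∎

## III. The algorithm.

An ordering is given as a partition of the indices into *levels* $V_1,\ldots,V_h$. In nested dissection, $V_1$ holds the smallest subdomains and $V_h$ the top separator. Put $I_j=V_1\cup\cdots\cup V_j$ and $I_0=\emptyset$. For an index set $T$, let $T^+$ consist of $T$ and its neighbors in $G$. The components of a set are those of the subgraph it induces.

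**Definition(3.1):** Fix an integer $r\ge1$. Let $T_0=\emptyset$, and let $T_j$ consist of the indices within distance $r$ of $T_{j-1}\cup V_j$. The *fronts* of level $j$ are the sets $K\setminus I_{j-1}$, where $K$ is a component of $T_j^+$.

The fronts do not depend on the entries of $X$, and those of one level are disjoint. Let $f$ be an upper bound on their sizes.

In the algorithm $X'$ is the current reduced matrix. Every remaining index has a weight $w_i\ge1$, and $Y=WX'W$ with $W=\mathrm{diag}(w_i)$. Pivots are chosen by inspecting $Y$ and are applied to $X'$.

**Algorithm(3.2):** Let $\Lambda\ge2$ be given, and scale $X$ so that $\|X\|_\infty=1$. Set $T=\emptyset$ and all weights to 1. For $j=1,\ldots,h$:

1) Replace $T$ by $T\cup V_j$.
2) **Repeat** $r$ times:
   - Replace $T$ by $T^+$.
   - Multiply the weights of the remaining indices of $V_j$ by $\Lambda$.
   - Perform a round on $Y$. The candidates are the remaining indices of $T$, with one block for each component of $T$.
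3) Let $U$ be the set of remaining indices of $V_j$. Add $12f\Lambda^{-2r}$ to $X'_{ii}$ for $i\in U$, and eliminate $U$ with pivots of order 1.

**Theorem(3.3):** For any symmetric $X$ with $\|X\|_\infty=1$, Algorithm(3.2) produces a factorization (1.2) with the following properties.

(i) The row and column of each nonzero of $L$ or $D$ lie in a common front.

(ii) $E$ is diagonal, with $0\le E_{ii}\le12f\Lambda^{-2r}$. If $X$ is nonsingular and $\Lambda^r>\sqrt6\,\|X^{-1}\|_\infty$, then $E=0$.

(iii) There is a positive diagonal matrix $S$ with $\|LS^{-1}\|_M\le7f$ and $\|SDS\|_M\le4\rho(f)\Lambda^2$. Hence, if each row of $L$ has at most $\nu$ nonzeros, (1.3) holds with

$$\Gamma=400\,\nu f^2\rho(f)\Lambda^2.\tag{3.4}$$

(iv) The number of arithmetic operations and comparisons is $O\big(r\log(f\Lambda)\sum_F|F|^3\big)$, summed over the fronts $F$.

Proof: We claim that two conditions hold initially, after each round, and after each execution of step 3.

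(a) If $X'_{ik}\ne X_{ik}$, then $i$ and $k$ lie in one component of $T^+$.

(b) $\|Y\|_M\le4$.

Both are true at the start, and step 1 preserves them. Consider one pass through step 2. Once $T$ has been replaced by $T^+$, every altered entry lies within one component of $T$. So does every original nonzero between two indices of $T$. Thus $Y_{CC}$ is block diagonal as required.

The row of an outsider is unaltered. It has no nonzero in a column of $V_j$, because $V_j^+\subseteq T$. All remaining indices outside $V_j$ have weight 1, so this row of $Y$ has absolute sum at most 1.

Let $K$ be a component of $T$. The rows in $K$ have their nonzeros in $K^+$, so pivots in $K$ create multipliers and alter entries only within $K^+$. The set $K^+$ is connected, and so (a) is restored. It is also contained in $T_j^+$, and all of $I_{j-1}$ has been eliminated. Its remaining indices therefore lie in one front of level $j$. This proves (i) for these pivots and shows that the blocks have order at most $f$. Lemma(2.4) now applies with $\beta=4\Lambda^2$ and leaves $\|Y\|_M\le\sqrt6$.

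In step 3 the indices of $U$ have weight $\Lambda^r$, so $12f$ is added to their diagonal entries in $Y$. By (a), each of their rows is confined to its own front. The fronts of level $j$ are disjoint, so lemma(2.6) applies to each separately. This preserves (a) and (b) and completes the proof of (i).

A change to a diagonal entry of $X'$ amounts to the same change in $X$, and no entry is changed twice. This gives the first part of (ii). For the second, consider the first nonempty $U$ and take $i\in U$. At that moment $X'$ is a Schur complement of $X$, so $(X')^{-1}$ is a principal submatrix of $X^{-1}$. Since $|X'_{ik}|\le\sqrt6\Lambda^{-r}$ for all $k$,

$$1=\sum_kX'_{ik}(X^{-1})_{ki}\le\sqrt6\,\Lambda^{-r}\|X^{-1}\|_\infty ,$$

contrary to the hypothesis.

For (iii), let $S_{pp}$ be the weight of $p$ when it is eliminated. The pivots of $Y$ are the blocks of $SDS$. The multiplier of $Y$ in position $(i,p)$ is $w_iL_{ip}/S_{pp}$, where $w_i\ge1$ is the weight of $i$ at that time. Lemmas (2.4) and (2.6) give the two bounds, since $16f\le4\rho(f)\Lambda^2$. An entry of $|L||D||L^T|=|LS^{-1}||SDS||S^{-1}L^T|$ is a sum of at most $2\nu$ nonzero terms, and (3.4) follows.

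Finally, a round costs $O(|F|^3\log(f\Lambda))$ within a front $F$, and step 3 costs $O(|F|^3)$. This proves (iv). ∎

We now specialize the ordering. In both corollaries $\Lambda=2$ and $0<\varepsilon\le1/2$.

**Corollary(3.5):** Let $X$ be symmetric with half-bandwidth $b\ge1$. There is an $f=O(b\log(b/\varepsilon))$ such that $X$ has a $(\Gamma,\varepsilon)$-factorization with $E$ diagonal, $\Gamma=3200f^3\rho(f)$, and at most $Nf$ nonzeros in $L$. It can be found in $O(Nf^2\log f\,\log(b/\varepsilon))$ operations.

Proof: Let $r$ be the least positive integer with $12(2r+1)b\,4^{-r}\le\varepsilon$. Let the levels be consecutive groups of $rb$ indices. By induction $T_j\subseteq[1,(j+1)rb]$, so the fronts of level $j$ lie in a window of $f=(2r+1)b$ consecutive indices. Apply Theorem(3.3) with $\nu=2f$. ∎

For a general ordering put

$$R=2hr+3.\tag{3.6}$$

Each index of $T_j^+$ lies within distance $hr+1$ of some index of $I_j$. For two adjacent indices, these members of $I_j$ are within distance $R$ of each other. Every front of level $j$ is therefore contained in a set

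$$(\Omega\cap V_j)\cup\partial\Omega,\tag{3.7}$$

where $\Omega$ is a component of $I_j$ in $G^R$ and $\partial\Omega$ is its set of outside neighbors in $G^R$. The sets (3.7) are the fronts of a level-by-level block Cholesky factorization for the graph $G^R$. In this sense Theorem(3.3) is a symmetric counterpart of the theorem of George and Ng.

**Corollary(3.8):** Let the indices of a symmetric $X$ occupy the points of a square or cubic grid, a bounded number to each point, with nonzeros only between equal or adjacent points. Then $X$ has a $(\Gamma,\varepsilon)$-factorization with $E$ diagonal and $\Gamma=N^{O(\log N)}$. With $r=O(\log(N/\varepsilon))$ and $R=O(r\log N)$, its cost is as follows.

| grid | nonzeros | operations |
|---|---|---|
| square | $O(R^2N\log N)$ | $O(rR^3N^{3/2}\log N)$ |
| cubic | $O(R^2N^{4/3})$ | $O(rR^3N^2\log N)$ |

Proof: Let the grid have side $m$ and dimension $d$. Take $h=\lfloor\log_2m\rfloor+1$, take the least $r$ with $12N4^{-r}\le\varepsilon$, and define $R$ by (3.6).

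We use the dissection of George [1973] with thick separators. Split each coordinate interval recursively by removing its middle $R$ points, or all of it if it has at most $R$ points. Let $I_{h-i}$ be the union of the boxes that are products of intervals of depth $i$. There are at most $2^{di}$ such boxes, of side at most $m/2^i$, and they are more than $R$ apart. Boxes of depth $i\ge1$ exist only if $R<2m/2^i$.

The sets (3.7) arising from one box thus cover $O(R(m/2^i)^{d-1})$ indices in all. The fronts inside them are disjoint. Summing the squares and the cubes of these bounds over all boxes gives the table. ∎

For the trust region iteration, one data structure now serves all values of $\alpha$ and $\mu$, and the fronts of a level can be processed concurrently. Part (iii) supplies the scaled form with bounded factors that Coleman and Hempel use. The inertia of $D$ is that of $X$ unless $X$ has an eigenvalue within $\varepsilon\|X\|_\infty$ of zero. If $B$, $A$ and $\alpha$ are fixed and (1.1) is nonsingular at $\mu=0$, then part (ii) gives $E=0$ for all small $\mu$, with $r$ independent of $\mu$.

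## IV. Sharpness results.

In this section we determine exactly what each additional layer of the graph is worth when one set of indices is to be eliminated.

**Definition(4.1):** A factorization has *reach $r$* at an index set $V$ if all pivots, up to and including the last one that meets $V$, consist of indices within distance $r$ of $V$.

**Theorem(4.2):** Let $r\ge0$ and $N\ge3r+3$. There are positive constants $c_0$ and $C_0$, depending only on $N$ and $r$, with the following properties.

(i) For every symmetric $X$ of order $N$, every $V$, and every $\Gamma\ge C_0$, there is a $(\Gamma,C_0\Gamma^{-(2r+1)})$-factorization with reach $r$ at $V$ and with $E$ diagonal.

(ii) For every $\Gamma\ge1$ there are a matrix (1.1) of order $N$, with $A$ of full column rank, and a set $V$ such that no $(\Gamma,c_0\Gamma^{-(2r+1)})$-factorization has reach $r$ at $V$. Here $E$ need not be diagonal or sparse.

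With unit roundoff $u$, the customary bound on the total backward error is a multiple of $\varepsilon+u\Gamma$. By the theorem, the best value of this sum that reach $r$ can guarantee is of order

$$u^{(2r+1)/(2r+2)}\qquad(u\to0).\tag{4.3}$$

The case $r=0$ is the square root familiar from static pivoting. One layer gives $u^{3/4}$, and two give $u^{5/6}$.

Proof of (i): Let $\|X\|_\infty=1$ and $\gamma\ge7^N$. Give weight $\tau\gamma^{-1/2}$ to the indices of $V$ and weight $\gamma^{-1/2}$ to all others, and let $Y=WX'W$. Increase $\tau$ continuously from 1 to $\tau^*=(7^{-N}\gamma)^{r+1}$. Whenever $\|Y\|_M$ reaches 1, pause and take Bunch-Parlett pivots in $Y$ until $\|Y\|_M<1$. One pivot increases the largest entry of any surviving row by a factor of at most $1+2(2.79)<7$. Hence $\|Y\|_M\le7^N$ throughout.

Put $\tau_0=1$. For $d\ge1$, let $\tau_d$ be the value of $\tau$ when an index $i$ at distance at least $d$ from $V$ is first chosen, if this happens. If $d=1$, row $i$ of $Y$ initially has entries at most $1/\gamma$. If $d\ge2$, this bound persists until an index at distance at least $d-1$ is chosen.

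From then on the weights enlarge the row by a factor of at most $\tau_d/\tau_{d-1}$, and the pivots by at most $7^{N-1}$. By lemma(2.1) the row has an entry of magnitude at least $0.64$ when $i$ is chosen. Thus $\tau_d>7^{-N}\gamma\,\tau_{d-1}$. It follows that $\tau_{r+1}$ would exceed $\tau^*$, so all these pivots lie within distance $r$ of $V$.

At $\tau=\tau^*$ remove the rest of $V$ by lemma(2.6) with $f=N$. This changes the diagonal of $X$ by

$$12N\gamma/(\tau^*)^2=12N\,7^{2N(r+1)}\gamma^{-(2r+1)}.$$

Finish with the Bunch-Parlett method. All multipliers and pivots of $Y$ are bounded in terms of $N$, and all weights are at least $\gamma^{-1/2}$. So $\big\||L||D||L^T|\big\|_M\le C_1\gamma$, with $C_1$ depending only on $N$. Take $\gamma=\Gamma/C_1$. ∎

For part (ii) we need a matrix in which every index of $V$ uses up a separate outside partner. Let $k,\ell\ge1$, $N=2k+\ell$, and $\Gamma_0\ge1$, and put

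$$\theta=(2100N^5\Gamma_0)^{-1}.\tag{4.4}$$

Let $M$ be the adjacency matrix of the path

$$a_{k-1},\ldots,a_0,\;c_1,\ldots,c_\ell,\;b_0,\ldots,b_{k-1}.$$

Let $\Phi$ be the Vandermonde matrix with entries $(i\theta)^p$, where $1\le i\le k$ and $0\le p<k$. Define

$$X_0=\mathrm{diag}(\Phi,I,\Phi)\;M\;\mathrm{diag}(\Phi,I,\Phi)^T,\tag{4.5}$$

where column $p$ of the two copies of $\Phi$ is matched with $a_p$ and $b_p$ respectively.

The entries of $X_0$ lie in $[0,1]$. Its graph consists of two cliques of size $k$, the *clusters*, and the path $c_1,\ldots,c_\ell$, the *bridge*. Each index of the first cluster is adjacent to $c_1$, and each index of the second to $c_\ell$.

**Lemma(4.6):** Let $\|E\|_M\le\theta^{2k-1}$, and suppose that $X_0+E$ is factored as in (1.2) with $\big\||L||D||L^T|\big\|_M\le\Gamma_0$. Then every pivot contains a bridge index until the bridge is exhausted. If $k>\ell$, then $L$ or $D$ has a nonzero entry joining the two clusters.

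Proof: See Appendix A.

Proof of Theorem(4.2)(ii): Take $k=r+1$, $\ell=N-2k\ge r+1$, and $\Gamma_0=N\Gamma$. Obtain $X$ by subtracting $\mu=\theta^{2k-1}/2$ from the diagonal entry of $X_0$ at $c_1$. With $c_1$ listed last, $X$ has the form (1.1) with $t=1$ and $A\ne0$.

Since $\|X\|_\infty\le N$, lemma(4.6) applies to every $(\Gamma,\varepsilon)$-factorization of $X$ with $\varepsilon=\theta^{2r+1}/(2N)$. This $\varepsilon$ has the form $c_0\Gamma^{-(2r+1)}$.

Let $V$ be the first cluster. With reach $r$, the index $c_{r+1}$ survives until $V$ is gone. Each of the $r+1$ indices of $V$ must then share a pivot with a different one of $c_1,\ldots,c_r$, which is impossible. ∎

**Corollary(4.7):** For every $R\ge1$ there is a graph $G$ such that $G^R$ has a Cholesky ordering without fill and the following holds. For every $\Gamma\ge1$, some matrix (1.1) with graph $G$ has no $(\Gamma,0)$-factorization whose off-diagonal nonzeros lie in $G^R$.

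Proof: Use the same construction with $\ell=R$ and $k=R+1$. Then $G^R$ contains all pairs except those joining the two clusters, so eliminating one cluster first causes no fill. Lemma(4.6) forces a nonzero between the clusters. ∎

## Concluding Remarks

Our aim was to learn whether the factorization of (1.1) can be kept both sparse and stable. With pivots of order 1 and 2 it can, in the sense of (1.3), if a small change of the diagonal is accepted and the separators are thickened by logarithmic factors. No assumption on the inertia, on the rank of $A$, or on $\mu$ is needed. Theorem(4.2) and Corollary(4.7) show that the thickness must increase with the accuracy demanded.

The results have limits. We have bounded the quantity that enters the standard error analysis, but have not analyzed rounding in the pivot search itself. We report no experiments, and the worst case constants are large. The lower bounds concern the positions of the pivots and of the fill, not the number of nonzeros. In particular, we do not know whether every band matrix has an exact factorization with $\Gamma$ and the average number of nonzeros per row bounded in terms of the bandwidth alone. Nor do we know whether the factor $h$ in (3.6) is necessary.

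## Appendix A

Here we prove lemma(4.6). The argument has three parts.

I. A triangular change of basis, adapted to the pivot order, turns $X_0+E$ into a small perturbation of the path $M$.

II. The reduced matrices stay close to paths, and a pivot that avoids the bridge causes excessive growth.

III. When the bridge is exhausted, the clusters are coupled.

*Part I.* In one cluster, let $y_0,\ldots,y_{k-1}$ be the nodes $i\theta$ in the order in which their indices are eliminated. Newton's interpolation formula factors the reordered Vandermonde matrix as $KQ$, where

$$K_{ip}=\prod_{m<p}(y_i-y_m),\qquad Q_{pq}=h_{q-p}(y_0,\ldots,y_p).\tag{A.1}$$

Here $h_j$ is the complete homogeneous symmetric polynomial of degree $j$, and is zero for $j<0$. Thus $K$ is lower triangular and $Q$ is unit upper triangular.

Since $|h_j|\le(k^2\theta)^j$, the row and column sums of $|Q-I|$ are at most $2k^2\theta$. Hence $\|Q-I\|_2\le N^2\theta/2$. The entries of $K^{-1}$ are the coefficients of divided differences at nodes at least $\theta$ apart, so $\|K^{-1}\|_2\le k\theta^{1-k}$.

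Do this in both clusters, and extend $K$ and $Q$ by the identity on the bridge. Then $X_0+E=KZK^T$, where $Z=QMQ^T+K^{-1}EK^{-T}$. As $\|M\|_2\le2$,

$$\|Z-M\|_2\le3N^2\theta+k^2N\theta\le2N^3\theta.\tag{A.2}$$

The matrix $K$ is lower triangular in the pivot order. The indices of the first cluster correspond, in order of elimination, to $a_0,a_1,\ldots$, and those of the second to $b_0,b_1,\ldots$.

Let $\Sigma$ be the union of some initial pivots, and suppose that $Z_{\Sigma\Sigma}$ is nonsingular. Denote Schur complements by a slash and the remaining indices by the subscript 2. Then

$$L_{22}D_{22}L_{22}^T=(X_0+E)/\Sigma=K_{22}(Z/\Sigma)K_{22}^T.\tag{A.3}$$

*Part II.* Call a pivot *regular* if it contains a bridge index and consists of two vertices that are consecutive among the remaining vertices of the path. Suppose that all pivots so far are regular.

Then $\Sigma$ is a union of subpaths of even order. So $M_{\Sigma\Sigma}^{-1}$ has entries $0$ and $\pm1$, and its 2-norm is at most $N$. Moreover, $M/\Sigma$ has entries $\pm1$ between consecutive remaining vertices and is zero elsewhere. By (A.2), $Z_{\Sigma\Sigma}$ is nonsingular, $\|Z_{\Sigma\Sigma}^{-1}\|_2\le2N$, and $\|Z\|_2\le3$. The identity

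$$Z/\Sigma-M/\Sigma=\begin{pmatrix}-Z_{\Sigma\Sigma}^{-1}Z_{\Sigma2}\\I\end{pmatrix}^T(Z-M)\begin{pmatrix}-M_{\Sigma\Sigma}^{-1}M_{\Sigma2}\\I\end{pmatrix}$$

now gives

$$\|Z/\Sigma-M/\Sigma\|_2\le7N\cdot2N^3\theta\cdot3N=\frac1{50\Gamma_0}\equiv\delta.\tag{A.4}$$

Assume that a bridge index remains. We claim that the next pivot $\pi$ is either regular or consists of the last bridge index alone. Suppose it is neither.

Let $F=L_\pi D_\pi$ be the pivot columns of (A.3). Rescaling the rows and columns in $\pi$ does not change $|L_\pi||D_\pi||L_\pi^T|$ in rows and columns outside $\pi$. We show that after such a rescaling

$$\|D_\pi\|_M\le6\delta,\quad\text{and each }p\in\pi\text{ has a bridge index }v_p\notin\pi\text{ with }|F_{v_pp}|\ge\tfrac12.\tag{A.5}$$

First suppose that $\pi$ has at most one index in each cluster. Its rows in $K_{22}$ are multiples of unit vectors, and we scale them to unit vectors. Since $\pi$ is not regular, it is a single vertex or a nonconsecutive pair. So $\|D_\pi\|_M\le\delta$ by (A.4).

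A cluster member of $\pi$ is the innermost remaining vertex on its side, and so is next to a bridge index. A bridge member of $\pi$ is not the only remaining one, for otherwise $\pi$ would be regular or that index alone. Hence it too is next to a bridge index. These neighbors lie outside $\pi$, and (A.4) gives (A.5).

Next suppose that $\pi$ has two indices in one cluster, say those corresponding to $a_p$ and $a_{p+1}$. By (A.1) its rows in $K_{22}$ can be scaled to $e_p$ and $e_p+\eta e_{p+1}$, where $|\eta|=|y_{p+1}-y_p|\le\delta$. The diagonal of $Z/\Sigma$ is bounded by $\delta$ and its other entries by 2. Therefore $\|D_\pi\|_M\le\delta+4\delta+\delta^3\le6\delta$. Both entries of $F$ in the row of the nearest remaining bridge index have magnitude at least $1-\delta-\delta^2$. Again (A.5) holds.

Now fix $q\in\pi$ and put $v=v_q$. For each $p\in\pi$,

$$\Gamma_0\ge\big(|L_\pi||D_\pi||L_\pi^T|\big)_{vv_p}\ge|(L_\pi)_{vp}|\,|F_{v_pp}|,$$

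so $|(L_\pi)_{vp}|\le2\Gamma_0$. It follows that

$$\tfrac12\le|F_{vq}|\le2\cdot2\Gamma_0\cdot6\delta=\tfrac{24}{50},$$

a contradiction. The claim is proved, and induction gives the first assertion of the lemma.

*Part III.* Let $k>\ell$, and consider the moment just after the last bridge index is eliminated. At most $\ell$ cluster indices have been used, so neither cluster is exhausted. We examine the entry of $Z/\Sigma$ between their innermost remaining vertices.

If the last pivot was regular, (A.4) shows that this entry has magnitude at least $1-\delta$. Otherwise the pivot was a scalar of magnitude at most $\delta$, and it was nonzero because its column was nonzero. The entry then has magnitude at least $(1-\delta)^2/\delta-\delta>0$.

In either case $Z/\Sigma$ is not block diagonal with respect to the two clusters. The matrix $K_{22}$ is block diagonal and nonsingular. By (A.3), $L_{22}$ and $D_{22}$ cannot both be block diagonal with respect to the clusters. ∎

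## REFERENCES

C. Ashcraft, R. G. Grimes and J. G. Lewis. [1998], *Accurate symmetric indefinite linear equation solvers*, SIAM J. Matrix Anal. Appl., v. 20, pp. 513-561.

I. Brainman and S. Toledo. [2002], *Nested-dissection orderings for sparse LU with partial pivoting*, SIAM J. Matrix Anal. Appl., v. 23, pp. 998-1012.

J. R. Bunch. [1971], *Analysis of the diagonal pivoting method*, SIAM J. Numer. Anal., v. 8, pp. 656-680.

J. R. Bunch and L. Kaufman. [1977], *Some stable methods for calculating inertia and solving symmetric linear systems*, Math. Comp., v. 31, pp. 163-179.

J. R. Bunch and B. N. Parlett. [1971], *Direct methods for solving symmetric indefinite systems of linear equations*, SIAM J. Numer. Anal., v. 8, pp. 639-655.

T. F. Coleman and C. Hempel. [1987], *Computing a trust region step for a penalty function*, Report 87-847, Department of Computer Science, Cornell University.

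A. C. de Niet and F. W. Wubs. [2009], *Numerically stable $LDL^T$-factorization of F-type saddle point matrices*, IMA J. Numer. Anal., v. 29, pp. 208-234.

A. Druinsky, E. Carlebach and S. Toledo. [2018], *Wilkinson's inertia-revealing factorization and its application to sparse matrices*, Numer. Linear Algebra Appl., v. 25, e2130.

I. S. Duff and S. Pralet. [2007], *Towards stable mixed pivoting strategies for the sequential and parallel solution of sparse symmetric indefinite systems*, SIAM J. Matrix Anal. Appl., v. 29, pp. 1007-1024.

I. S. Duff and J. K. Reid. [1983], *The multifrontal solution of indefinite sparse symmetric linear equations*, ACM Trans. Math. Software, v. 9, pp. 302-325.

A. George. [1973], *Nested dissection of a regular finite element mesh*, SIAM J. Numer. Anal., v. 10, pp. 345-363.

A. George and E. Ng. [1985], *An implementation of Gaussian elimination with partial pivoting for sparse systems*, SIAM J. Sci. Stat. Comput., v. 6, pp. 390-409.

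N. I. M. Gould. [1986], *On the accurate determination of search directions for simple differentiable penalty functions*, IMA J. Numer. Anal., v. 6, pp. 357-372.

N. J. Higham. [1997], *Stability of the diagonal pivoting method with partial pivoting*, SIAM J. Matrix Anal. Appl., v. 18, pp. 52-65.

D. Irony and S. Toledo. [2006], *The snap-back pivoting method for symmetric banded indefinite matrices*, SIAM J. Matrix Anal. Appl., v. 28, pp. 398-424.

M. T. Jones and M. L. Patrick. [1993], *Bunch-Kaufman factorization for real symmetric indefinite banded matrices*, SIAM J. Matrix Anal. Appl., v. 14, pp. 553-559.

L. Kaufman. [2007], *The retraction algorithm for factoring banded symmetric matrices*, Numer. Linear Algebra Appl., v. 14, pp. 237-254.

V. Mehrmann and F. Poloni. [2012], *Doubling algorithms with permuted Lagrangian graph bases*, SIAM J. Matrix Anal. Appl., v. 33, pp. 780-805.

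R. Parker, M. Garcia and R. Bent. [2026], *Exploiting block triangular submatrices in KKT systems*, arXiv:2602.17968.

O. Schenk and K. Gärtner. [2006], *On fast factorization pivoting methods for sparse symmetric indefinite systems*, Electron. Trans. Numer. Anal., v. 23, pp. 158-179.

M. J. Tsatsomeros. [2000], *Principal pivot transforms: properties and applications*, Linear Algebra Appl., v. 307, pp. 151-165.
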